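\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf}

\title{A Short Proof of the Fast Convergence Rate of\\
Multilevel Regularized Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tsipinakis and Parpas that the
regularized multilevel Newton method converges at the rate $\mathcal{O}(k^{-2})$
on convex functions with Lipschitz continuous Hessians. We form a weighted sum
of the function residual and the gradient norm, and bound its increments by one
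application of the arithmetic--geometric mean inequality to four numbers.
Adding the increments gives the rate. There are no cases to distinguish and no
nonlinear recurrence to solve. The resulting bound holds at every iteration,
for any order of coarse and fine steps, and implies the original bound with its
stated constant. The non-convex rates of the method follow from the same
one-step lemma.
\end{abstract}

\noindent\textbf{Key words.} Multilevel methods, gradient regularization,
potential functions

\smallskip
\noindent\textbf{MSC codes.} 90C25, 90C26, 65K05

\section{Introduction}

Let $f:\R^N\to\R$ have an $L$-Lipschitz Hessian and a minimizer $\w{x}^*$, and
consider the problem of computing
\[
  f^*=\min_{\w{x}\in\R^N} f(\w{x}).
\]
For convex $f$, the Cubic Newton method converges at the rate
$\mathcal{O}(k^{-2})$ \cite{NP}. So does Newton's method when the Hessian is
shifted by a suitable multiple of the square root of the gradient norm
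\cite{DN,M}. Tsipinakis and Parpas \cite{TP} showed that this rate is preserved
when the steps are computed in subspaces that capture enough of the gradient.
Their main result \cite[Theorem~3.10]{TP} is that, for some $K_0\in\mathbb{N}$,
\begin{equation}\label{eq:TP}
  f(\w{x}_k)-f^*\le
  \frac{128^2\,\omega^4D^3L}
       {2\mu^4\Bigl(1+\frac{3k}{4(\log_2(\omega/\mu)+3)}\Bigr)^2}
  \qquad\text{for all }k\ge K_0 .
\end{equation}
Here $\omega$ bounds the norms of the restriction operators, $\mu$ is the
threshold for accepting a coarse step, and
\begin{equation}\label{eq:D}
  D:=\sup\{\|\w{x}-\w{x}^*\| : f(\w{x})\le f(\w{x}_0)\}
\end{equation}
is the radius called $R$ in \cite{TP}. Our aim is a simpler proof of
\eqref{eq:TP}. We write
\[
  F_k:=f(\w{x}_k)-f^*,\quad \Delta_k:=F_k-F_{k+1},\quad
  g_k:=\|\nabla f(\w{x}_k)\|,\quad M:=(\omega/\mu)^4L .
\]

\subsection{The Existing Proofs and other Related Work}\label{sec:related}

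Up to constants, the proofs of the $\mathcal{O}(k^{-2})$ rate that we know, with
one level or several, start from the inequalities
\[
  F_k\le Dg_k
  \qquad\text{and}\qquad
  \Delta_k\ge \frac{g_{k+1}^2}{\sqrt{2Mg_k}} .
\]
The difficulty is that the second one guarantees little progress when $g_{k+1}$
is much smaller than $g_k$. This has been handled in three ways. (Theorem
numbers refer to the arXiv versions of the cited papers.)

Mishchenko \cite{M} sorts the iterations according to whether
$g_{k+1}\ge g_k/4$. If many iterations are of this kind, he solves a nonlinear
recurrence along their subsequence. If few are, a separate bound on the growth
of the gradient gives geometric decay. This is the route taken in \cite{TP}.
Tsipinakis and Voigt \cite{TV} extend it to a multilevel method with a
different rule for choosing the level, which we do not consider.

Doikov and Nesterov \cite[Theorem~2]{DN} bound each increment of $F_k^{-1/2}$
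from below by a ratio of consecutive terms. They pass from the sum of these
ratios to their product and then linearize the resulting $k$th root. Their
estimate contains the logarithm of the target accuracy, so one more step is
needed to obtain a bound on $F_k$ in terms of $k$.

The closest argument to ours is that of Bergou, Kissami, Takeda and Richt\'arik
\cite[Theorem~2.11]{BKTR}. For exact Hessians, they show by Young's inequality
that $\Phi_k=F_k+\eta g_k^{3/2}$ decreases for a suitable $\eta>0$. From this
they deduce a uniform bound on the gradients, and then a recurrence
$\Phi_k-\Phi_{k+1}\ge c\,\Phi_k^{3/2}$, which they solve by passing to
$\Phi_k^{-1/2}$. Since $c$ depends on $\Phi_0$, they repeat the argument from a
later iterate to obtain a leading constant that, as in \eqref{eq:TP}, does not
involve $g_0$.

Like \cite{BKTR}, we add a gradient term to the residual. Our potential,
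however, is linear in both quantities and has weights that grow with $k$:
\begin{equation}\label{eq:V}
  V_k:=(k+1)^3F_k+(k+1)^2Dg_k .
\end{equation}
Polynomial weights on the residual alone are familiar from the analysis of
tensor methods \cite{DNtensor}, and potentials with bounded increments are a
standard tool for first-order methods \cite{BG}. We have not found
\eqref{eq:V} in the literature. The one-step estimates are known in substance,
and we prove them in full. In the convex case we do so by squaring the Taylor
estimate, an idea taken from Doikov, Mishchenko and Nesterov
\cite[Theorem~1]{DMN}.

\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:TP} by showing that $V_k-V_{k-1}\le 2^{11}MD^3$. This
one inequality replaces everything that follows the one-step estimates in the
proofs above. It requires no index sets, no bound on the size or growth of the
gradients, no passage to inverse square roots and no second pass.
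\item The bound we obtain is explicit for all $k\ge0$. As a by-product, $K_0$
can be taken doubly logarithmic in $g_0$.
\item For completeness, we derive the non-convex rates
\cite[Theorems~3.7 and~3.8]{TP} from the same lemma. That part condenses known
arguments and is not needed for the main theorem.
\end{enumerate}

Section~\ref{sec:alg} recalls the algorithms, Section~\ref{sec:analysis} proves
the rates, and Section~\ref{sec:further} records some further consequences.

\section{Regularized Multilevel Algorithms}\label{sec:alg}

The methods of \cite{TP} use restriction operators $\w{R}_k\in\R^{n\times N}$
and prolongation operators $\w{P}_k=\w{R}_k^T$. They also use symmetric positive
semi-definite matrices $\w{B}_{h,k}$, $\w{B}_{H,k}$ and numbers $s_h,s_H\ge0$
with
\[
  \|\w{B}_{h,k}-\w{R}_k\nabla^2f(\w{x}_k)\w{P}_k\|\le s_h,
  \qquad
  \|\w{B}_{H,k}-\nabla^2f(\w{x}_k)\|\le s_H .
\]
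Norms are Euclidean for vectors and spectral for matrices. The \emph{coarse
step} is $\w{x}_{k+1}=\w{x}_k+\w{P}_k\w{d}_k$, where
\begin{equation}\label{eq:coarse}
  (\w{B}_{h,k}+\alpha_k\w{I}_n)\w{d}_k=-\w{R}_k\nabla f(\w{x}_k),
  \qquad
  \alpha_k=s_h+\sqrt{\tfrac12\omega^3L\|\w{R}_k\nabla f(\w{x}_k)\|}.
\end{equation}
This is the value of $\alpha_k$ prescribed in the theorems of \cite{TP}. The
step is accepted if
\begin{equation}\label{eq:test}
  \|\w{R}_k\nabla f(\w{x}_k)\|\ge\mu g_k
  \qquad\text{and}\qquad
  \|\w{R}_k\nabla f(\w{x}_{k+1})\|\ge\mu g_{k+1}.
\end{equation}
Otherwise the method takes the \emph{fine step}
\begin{equation}\label{eq:fine}
  \w{x}_{k+1}=\w{x}_k-(\w{B}_{H,k}+\alpha_k\w{I}_N)^{-1}\nabla f(\w{x}_k),
  \qquad
  \alpha_k=s_H+\sqrt{\tfrac12Lg_k}.
\end{equation}
We call this the \emph{general algorithm} \cite[Algorithm~2.1]{TP}. The
\emph{convex algorithm} \cite[Algorithm~2.2]{TP} is the case in which $f$ is
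convex and the exact Hessians are used, so that $s_h=s_H=0$.

We assume $g_0>0$. If some $g_k=0$, the method stops and we set all later
iterates equal to $\w{x}_k$. Thus $\alpha_k>0$ in every step that is taken.

\section{Convergence Analysis}\label{sec:analysis}

A fine step is a coarse step with $\w{R}_k=\w{I}_N$ and $\omega=\mu=1$, and with
$(\w{B}_{H,k},s_H)$ in place of $(\w{B}_{h,k},s_h)$. We never use $n<N$, so it
suffices to prove the one-step estimates for coarse steps.

\subsection{Main inequalities and assumptions}

The following assumptions are in force from now on. Both are made in \cite{TP};
the rank condition imposed there is not needed.

\begin{assumption}\label{ass:L}
For some $L>0$ and all $\w{x},\w{y}\in\R^N$, we have
$\|\nabla^2f(\w{x})-\nabla^2f(\w{y})\|\le L\|\w{x}-\w{y}\|$.
\end{assumption}

\begin{assumption}\label{ass:R}
We have $\|\w{R}_k\|\le\omega<\infty$ for all $k$, and $0<\mu\le\omega$. In
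particular, $L\le M$.
\end{assumption}

Integrating the Hessian along a segment gives the Taylor estimate
\begin{equation}\label{eq:taylor}
  \|\nabla f(\w{x}+\w{h})-\nabla f(\w{x})-\nabla^2f(\w{x})\w{h}\|
  \le\tfrac12L\|\w{h}\|^2 .
\end{equation}
Our only lemma says that the shift $\alpha_k$ dominates the error of the coarse
model.

\begin{lemma}\label{lem:step}
For a coarse step and all $t\in[0,1]$,
\[
  \bigl\|\w{R}_k\nabla f(\w{x}_k+t\w{P}_k\w{d}_k)+\alpha_k\w{d}_k
  +(1-t)\w{B}_{h,k}\w{d}_k\bigr\|\le t\alpha_k\|\w{d}_k\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coarse}, the vector on the left equals
\[
  \w{R}_k\bigl[\nabla f(\w{x}_k+t\w{P}_k\w{d}_k)-\nabla f(\w{x}_k)\bigr]
  -t\w{B}_{h,k}\w{d}_k .
\]
By \eqref{eq:taylor} and $t^2\le t$, its norm is at most
$t\bigl(s_h+\frac12\omega^3L\|\w{d}_k\|\bigr)\|\w{d}_k\|$. Finally,
$\w{B}_{h,k}\succeq0$ gives
\[
  \tfrac12\omega^3L\|\w{d}_k\|
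  \le\frac{\omega^3L\|\w{R}_k\nabla f(\w{x}_k)\|}{2\alpha_k}
  =\frac{(\alpha_k-s_h)^2}{\alpha_k}\le\alpha_k-s_h . \qedhere
\]
\end{proof}

\subsection{The Non-Convex Case}

This subsection is independent of the next. The full-space form of the result
is due to Doikov, Stich and Jaggi \cite{DSJ}, and the use of ratios of gradient
norms follows \cite{DN,TP}.

\begin{theorem}\label{thm:nonconvex}
Let $(\w{x}_k)$ be generated by the general algorithm. Let
$0<\varepsilon\le g_0$, and put
\[
  \sigma:=\max\Bigl\{\frac{s_h}{\mu^2},s_H\Bigr\},\quad
  A:=8\Bigl(\sqrt{\frac M2}\,\frac1{\varepsilon^{3/2}}
     +\frac{\sigma}{\varepsilon^2}\Bigr),\quad
  K_\varepsilon:=\Bigl\lfloor AF_0+\frac12\ln\frac{g_0}{\varepsilon}
  \Bigr\rfloor+1 .
\]
Then $\min_{0\le i\le k}g_i<\varepsilon$ for all $k\ge K_\varepsilon$. If all
steps are coarse, $\sigma$ may be replaced by $s_h/\mu^2$. If all steps are
fine, $(\sigma,M)$ may be replaced by $(s_H,L)$.
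\end{theorem}

\begin{proof}
For a coarse step, Lemma~\ref{lem:step}, the Cauchy--Schwarz inequality and
$\w{B}_{h,i}\succeq0$ give
\[
  \frac{d}{dt}f(\w{x}_i+t\w{P}_i\w{d}_i)
  =\langle\w{R}_i\nabla f(\w{x}_i+t\w{P}_i\w{d}_i),\w{d}_i\rangle
  \le-(1-t)\alpha_i\|\w{d}_i\|^2 ,
\]
so $\Delta_i\ge\frac12\alpha_i\|\w{d}_i\|^2$. The lemma at $t=1$ and
\eqref{eq:test} give $\mu g_{i+1}\le2\alpha_i\|\w{d}_i\|$. Hence
\[
  g_{i+1}^2\le 8\mu^{-2}\alpha_i\Delta_i
  \le8\bigl(s_h/\mu^2+\sqrt{Mg_i/2}\,\bigr)\Delta_i .
\]
For a fine step the last bound holds with $(s_H,L)$ in place of
$(s_h/\mu^2,M)$. Now suppose that $u_i:=g_i/\varepsilon\ge1$ for all $i\le k$.
Then, for $i<k$,
\[
  A\Delta_i\ge\frac{u_{i+1}^2}{\sqrt{u_i}}\ge\sqrt{\frac{u_{i+1}}{u_i}}
  \ge1+\frac12\ln\frac{u_{i+1}}{u_i}.
\]
Summing gives $AF_0\ge k-\frac12\ln u_0$, so $k<K_\varepsilon$.
\end{proof}

The two special cases are Theorems~3.7 and~3.8 of \cite{TP}, with $\frac12$ in
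place of $2$ in front of the logarithm. For $\varepsilon>g_0$ there is nothing
to prove.

\subsection{The Convex Case}

Here we need Lemma~\ref{lem:step} only for $t=1$ and $s_h=0$.

\begin{corollary}\label{cor:step}
Let $(\w{x}_k)$ be generated by the convex algorithm, and let $D<\infty$. Then,
for all $k\ge0$,
\begin{equation}\label{eq:step}
  \Delta_k\ge0,\qquad g_{k+1}^4\le2Mg_k\Delta_k^2,\qquad F_k\le Dg_k .
\end{equation}
\end{corollary}

\begin{proof}
For a coarse step, put $\w{v}:=\w{R}_k\nabla f(\w{x}_{k+1})$.
Lemma~\ref{lem:step} reads $\|\w{v}+\alpha_k\w{d}_k\|\le\alpha_k\|\w{d}_k\|$.
Squaring and then using convexity, we get
\[
  \|\w{v}\|^2\le-2\alpha_k\langle\w{v},\w{d}_k\rangle
  =2\alpha_k\langle\nabla f(\w{x}_{k+1}),\w{x}_k-\w{x}_{k+1}\rangle
  \le2\alpha_k\Delta_k .
\]
Since $\|\w{v}\|\ge\mu g_{k+1}$ and $4\alpha_k^2\le2\omega^4Lg_k$, the first two
claims follow. They hold for a fine step because $L\le M$, and trivially once
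the method has stopped. Thus $f(\w{x}_k)\le f(\w{x}_0)$ for all $k$, and
$F_k\le\langle\nabla f(\w{x}_k),\w{x}_k-\w{x}^*\rangle\le Dg_k$ by
\eqref{eq:D}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:convex}
Let $(\w{x}_k)$ be generated by the convex algorithm, let $D<\infty$, and put
$C:=2^{11}MD^3$. Then
\begin{equation}\label{eq:rate}
  f(\w{x}_k)-f^*\le\frac{Ck+2Dg_0}{(k+1)^3}\qquad\text{for all }k\ge0 .
\end{equation}
In particular, \eqref{eq:TP} holds with $K_0=\lceil Dg_0/C\rceil$.
\end{theorem}

\begin{proof}
Let $V_k=(k+1)^3F_k+(k+1)^2Dg_k$. For $k\ge1$, substitute
$F_{k-1}=F_k+\Delta_{k-1}$ and use $F_k\le Dg_k$ to get
\begin{equation}\label{eq:increment}
  V_k-V_{k-1}\le(4k^2+5k+2)Dg_k-k^3\Delta_{k-1}-k^2Dg_{k-1}.
\end{equation}
By the arithmetic--geometric mean inequality and \eqref{eq:step},
\begin{equation}\label{eq:amgm}
  \tfrac12k^3\Delta_{k-1}+\tfrac12k^3\Delta_{k-1}+k^2Dg_{k-1}+C
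  \ge16k^2D\bigl(2Mg_{k-1}\Delta_{k-1}^2\bigr)^{1/4}\ge16k^2Dg_k .
\end{equation}
Hence $V_k-V_{k-1}\le C$. Since $V_0\le2Dg_0$, summing gives \eqref{eq:rate}.

For $k\ge Dg_0/C$, the right-hand side of \eqref{eq:rate} is at most
$3C/(k+1)^2$. The right-hand side of \eqref{eq:TP} is at least $4C/(k+1)^2$,
because $128^2/2=4\cdot2^{11}$ and $\mu\le\omega$.
\end{proof}

The weights are dictated by the rate. If $F_k$ and $g_k$ are of order $k^{-2}$
and $\Delta_k$ is of order $k^{-3}$, then each of the four numbers in
\eqref{eq:amgm} is of order one. When the gradient drops sharply,
$\Delta_{k-1}$ may be small, but then $k^2Dg_{k-1}$ is large compared with
$k^2Dg_k$. So \eqref{eq:amgm} covers both kinds of iteration that are separated
in \cite{M,TP}.

\section{Refinements and Analysis with Random Operators}\label{sec:further}

The proof of \eqref{eq:TP} is complete, and this section only adds to it. We
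first show that a large initial gradient costs very few iterations.

\begin{corollary}\label{cor:loglog}
In the setting of Theorem~\ref{thm:convex}, let
\[
  m:=\Bigl\lceil\log_{4/3}\log_2\max\Bigl\{2,\frac{g_0}{2MD^2}\Bigr\}
  \Bigr\rceil .
\]
Then $F_k\le C/(k-m+1)^2$ for all $k\ge m$, and \eqref{eq:TP} holds with
$K_0=2m$.
\end{corollary}

\begin{proof}
Put $z_k:=g_k/(2MD^2)$. Since $\Delta_k\le F_k\le Dg_k$, \eqref{eq:step} gives
$z_{k+1}\le z_k^{3/4}$. Hence $z_m\le2$ and $2Dg_m\le8MD^3\le C$. The proof of
\eqref{eq:rate} uses only \eqref{eq:step}, so it applies to the sequence started
at $\w{x}_m$, with the same $M$ and $D$. This proves the first claim. For
$k\ge2m$ we have $C/(k-m+1)^2\le4C/(k+1)^2$, which proves the second.
\end{proof}

\begin{remark}[The leading constant]
We chose $C$ to keep the arithmetic short. At step $k$ it may be replaced in
\eqref{eq:amgm} by $C_k:=C\bigl((4k^2+5k+2)/(16k^2)\bigr)^4$, which gives
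$V_k-V_{k-1}\le C_k$. Since $C_k\to8MD^3$,
\[
  \limsup_{k\to\infty}k^2F_k\le8MD^3 .
\]
The corresponding constant in \eqref{eq:TP} is at least $2^{17}MD^3$.
\end{remark}

\begin{remark}[The gradient norm]
Since $4k^2+5k+2\le11k^2$, inequalities \eqref{eq:increment} and
\eqref{eq:amgm} in fact give $V_k-V_{k-1}\le C-5k^2Dg_k$. Summing, and using
$V_k\ge0$ and $5\sum_{i=1}^k i^2\ge k^3$, we obtain
\[
  \min_{1\le i\le k}g_i\le\frac{2^{11}MD^2}{k^2}+\frac{2g_0}{k^3}.
\]
For a single level, a rate of this order is proved by a separate argument in
\cite[Theorem~5]{DN}.
\end{remark}

\begin{remark}[Random operators]
In \cite[Section~4]{TP} the operators $\w{R}_k$ are random, $\omega=1$, and the
coarse step is taken without testing. On the event that \eqref{eq:test} holds at
the first $K$ steps, these iterates agree with those of Section~\ref{sec:alg},
so all our bounds hold for $k\le K$. If \eqref{eq:test} holds at each step with
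conditional probability at least $\delta$ given the past, this event has
probability at least $\delta^K$.
\end{remark}

\section{Conclusions}

The $\mathcal{O}(k^{-2})$ rate of the regularized multilevel method follows from
a squared Taylor estimate and a bound on the increments of the potential
\eqref{eq:V}. The second step uses only the scalar inequalities
\eqref{eq:step}. It therefore applies unchanged to any method that satisfies
them for some $M$, including the single-level methods of \cite{DN,M}.

\end{document}
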